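\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\float}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\amax}{\bar{\alpha}}
\newcommand{\rmax}{\bar{\rho}}

\begin{document}

\title{Optimizer-Independent Universality of Neural Network Training with Linear Size and Decreasing Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Welper proved that a neural network can be extended so that gradient training reproduces the weights chosen by any given learning algorithm. The construction needs stop gradient operations, a Frank--Wolfe update, exactly prescribed learning rates and a stopping rule, and it has either exponential width or a loss that is allowed to increase. We remove all of these restrictions at once. Our extension has constant depth, and its size is linear in the memory of the algorithm and the length of the data. Plain gradient descent on the least squares loss decreases the loss in every step until it comes to rest at exactly the algorithm's predictor, and the number of steps is linear in the running time. The same network works for every initial value in a cube and every non-summable sequence of learning rates below a threshold, as well as for coordinate descent, momentum, Adam and gradient flow.
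\end{abstract}

\section{Introduction}

Neural network training is $NP$-hard in general \cite{BlumRivest}, but gradient methods often succeed once a suitable architecture has been found. Welper \cite{Welper} asked how much a redesign of the architecture can achieve in principle, and answered with a universality result. If a Turing machine $TM$ computes weights $\theta = TM(x,y)$ for a \emph{primary network} $f_\theta$ from training data $(x,y)$, then $f_\theta$ can be embedded in an \emph{extended network} whose training ends with the output $f_{TM(x,y)}$.

The training in that result differs from a descent on the loss in several ways. Stop gradient operations replace the gradient by another vector field. Some weights are confined to a simplex and updated by the Frank--Wolfe method. The others have individual learning rates, whose exact values are used to write tape symbols. The labels must be bounded away from zero, and an external rule stops the iteration. Moreover, for tape length $\tau$ one has to choose between a non-increasing loss with width exponential in $\tau$ \cite[Corollary 2.2]{Welper} and width linear in $\tau$ without monotonicity \cite[Corollary 2.3]{Welper}.

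This leaves open whether a small network can be universal through its loss landscape alone. We show that it can. Let $L$ be the number of bits in the data and $T$ the running time of the machine. We construct an extended network with the following properties.
\begin{enumerate}
  \item It adds $\mathcal{O}(1)$ layers and $\mathcal{O}(\tau + L)$ units to $f_\theta$, and it processes one sample at a time.
  \item Unconstrained gradient descent, with the true gradient and one scalar learning rate, reaches the function $f_{TM(x,y)}$ in $\mathcal{O}(T+L)$ steps and stays there. Until it comes to rest, the loss decreases strictly.
  \item The outcome does not depend on the optimizer. Below a threshold, the learning rates may be chosen by an adversary, separately for each weight and each step, provided that their sum diverges for every weight. Momentum is allowed, and the initial weights may be anywhere in a cube.
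\end{enumerate}

The closest other universality results are due to Abbe and Sandon \cite{AbbeSandon}, for stochastic gradient descent, and to Abbe, Kamath, Malach, Sandon and Srebro \cite{AKMSS}, for mini-batch and full-batch training. They use true gradients and networks that see one sample at a time. Their size bounds are polynomial in the \emph{running time}, which can be exponential in $\tau$. Their networks are built for a specified learning rate, and their theorems do not assert a decreasing loss. On the other hand, they train all weights and tolerate additive errors in the gradient. We follow \cite{Welper} in using handcrafted fixed coefficients next to the trainable weights, and in assuming exact arithmetic.

A second line of work treats descent dynamics as a model of computation. Chatziafratis, Roughgarden and Wang \cite{CRW} encode polynomial space computations in the examples presented to online gradient descent, scaled to match the learning rate. Fearnley, Goldberg, Hollender and Savani \cite{FGHS} classify the problem of finding some point at which gradient descent stops. Nearest to our simulation, \v{S}\'ima and Orponen \cite{SimaOrponen} reproduce convergent computations on $N$ bits by continuous time Hopfield nets with $\mathcal{O}(N)$ units. These nets have a Lyapunov function, but the slowdown in their time bound is at least of order $N$, and the result concerns neither discrete optimizers nor learning from data. Our slowdown is constant.

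Several ingredients are borrowed. From \cite{Welper} we take the switch between a machine branch and the primary network, and the use of a square root to prescribe a least squares loss. Recovering samples bit by bit from batch gradients goes back to \cite{AKMSS}. Potentials that count computation steps are familiar from the complexity theory of local search initiated in \cite{JPY}, and a binary counter also drives the simulation in \cite{SimaOrponen}. Alternating registers and completion signals are classical tools of asynchronous circuit design, cf.\ \cite{MullerBartky}. Our contribution is to realize such a circuit, together with its input and output, by the signs of the partial derivatives of one least squares loss.

Section \ref{sec:main} states the results and Section \ref{sec:overview} outlines the network. Section \ref{sec:TM} builds an energy whose descent traces a Turing machine, and Section \ref{sec:supervised} uses it to prove the main result. The corollaries are proved in Appendix \ref{app:cor}.

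\section{The Main Result}
\label{sec:main}

Let $\float = \{0, 2^{-b}, \dots, 1-2^{-b}\}$ be the numbers with $b$ binary digits. Every finite binary floating point format is contained in an affine image of such a grid, and the affine maps can be absorbed into the network. A \emph{data set} $(x,y)$ consists of distinct inputs $x_1, \dots, x_n \in \float^M$, numbered in lexicographic order, and arbitrary labels $y_1, \dots, y_n \in \float^m$. It has
\[
  L := n(M+m)b
\]
bits. The primary network is any family of functions $f_\theta : \float^M \to \float^m$ with $\theta \in \float^W$. No regularity is required, and we extend it arbitrarily to real $\theta$.

The learning algorithm is a Turing machine $TM$ with a read-only input tape and $d$ work tapes of $\tau$ cells each. We consider all data sets on which it halts within this space. We write $TM(x,y) \in \float^W$ for its output and $T = T(x,y)$ for its running time.

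An extended network is a feed forward network $F(X,w) \in \real^m$ with input $X \in \float^M$ and an unconstrained vector $w$ of trainable weights. It is composed of one copy of $f_\theta$, affine maps with fixed coefficients, $ReLU$ units, products of two numbers and one square root. Its loss is
\begin{equation}
  \ell(w) = \frac{1}{2} \sum_{i=1}^n \|F(x_i,w) - y_i\|^2 .
  \label{eq:loss}
\end{equation}
To treat several optimizers together, we fix a momentum parameter $0 \le \beta < 1$ and consider
\begin{equation}
  \begin{aligned}
    v_k & = \beta v_{k-1} - (1-\beta) \nabla \ell(w_k), & v_{-1} & = 0, \\
    w_{k+1} & = w_k + \alpha_k \odot v_k, & 0 \le \alpha_{k,j} & \le (1-\beta) \amax .
  \end{aligned}
  \label{eq:gd}
\end{equation}
Here $\odot$ is the componentwise product, and the rates $\alpha_{k,j}$ may depend on the data and the iterates in any way. Our loss is differentiable at all iterates, except possibly for one $ReLU$ kink at the point where training is complete. There we use the usual convention $ReLU'(0) = 0$.

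A \emph{round} is a block of consecutive steps in which $\sum_k \alpha_{k,j} \ge \amax$ for every coordinate $j$. We measure time by the number of disjoint rounds. For plain gradient descent with learning rate $\amax$, every step is a round.

\begin{proposition}
  \label{prop:main}
  Let $nm \ge 2$. There are an extended network $F$ and a number $\amax > 0$, both independent of the data, and a constant $C$ depending only on $d$, with the following properties.
  \begin{enumerate}
    \item \emph{Size.} Apart from $f_\theta$, the network has an absolutely bounded number of layers and $\mathcal{O}(\tau + L)$ units and trainable weights. Its fixed coefficients are rational numbers with $\mathcal{O}(\tau+L)$ bits. The implied constants depend only on the tapes, states and alphabet of $TM$.
    \item \emph{Exactness.} For every data set, every initial value with $\|w_0\|_\infty \le 1$ and every iteration \eqref{eq:gd}, all iterates after $C(T+L)$ rounds satisfy
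    \[
      F(X,w_k) = f_{TM(x,y)}(X) \quad \text{for all } X \in \float^M, \qquad \nabla \ell(w_k) = 0 .
    \]
    \item \emph{Descent.} If in addition $\beta = 0$, then $\ell$ is non-increasing along the segment from $w_k$ to $w_{k+1}$ for every $k$, and $\ell(w_{k+1}) < \ell(w_k)$ unless $w_{k+1} = w_k$.
  \end{enumerate}
\end{proposition}

The network of \cite{Welper} receives the whole batch as one input. That setting, with ordered and possibly repeated samples, is the special case in which the batch is regarded as a single sample with $nM$ input and $nm$ output components.

Since the network is chosen before the optimizer, we obtain the following.

\begin{corollary}
  \label{cor:optimizers}
  From any $\|w_0\|_\infty \le 1$, each of the following methods trains the network of Proposition \ref{prop:main} to the function $f_{TM(x,y)}$ in finite time, and the function does not change afterwards.
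  \begin{enumerate}
    \item Gradient descent, with or without momentum, with scalar rates $0 \le \alpha_k \le (1-\beta)\amax$ and $\sum_k \alpha_k = \infty$.
    \item Cyclic coordinate descent with a constant rate $0 < \alpha \le \amax$.
    \item Adam \cite{KingmaBa}, RMSProp and AdaGrad \cite{DHS} with stabilizing constant $\epsilon > 0$ and base rate $0 < \alpha \le (1-\beta)^2 \epsilon \amax$, where $\beta = 0$ for the last two.
    \item Gradient flow, in time $\mathcal{O}(\amax (T+L))$.
  \end{enumerate}
  For stochastic gradient descent with independent uniform samples and constant rate $\alpha$, the same holds with probability tending to one as $\alpha \to 0$.
\end{corollary}

The construction in \cite{Welper} takes $T+1$ steps. For long computations, the factor $C$ in our bound is no disadvantage, because it can be traded for a constant factor in the width.

\begin{corollary}
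  \label{cor:speed}
  For every $\gamma > 0$, the bound $C(T+L)$ in Proposition \ref{prop:main} can be replaced by $\gamma T + C' L$, where $C'$ depends only on $d$. The constants in the bounds $\mathcal{O}(\tau+L)$ then also depend on $\gamma$.
\end{corollary}

As an example, suppose that the training error of $f_\theta$ can be evaluated in space $\tau_f$, and let $TM$ search through all of $\float^W$. Then an extension of size $\mathcal{O}(\tau_f + Wb + L)$ leads gradient descent, with decreasing loss, to globally optimal weights $\theta \in \float^W$ on every data set. The number of steps is exponential in this example, but the network is small.

\begin{remark}
  The remaining assumptions cannot be dropped.
  \begin{enumerate}
    \item The loss \eqref{eq:loss} carries no information on the order of the samples. If $x_1 = x_2$, its gradient depends on $y_1, y_2$ only through their sum.
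    \item For $nm = 1$, no network whose output varies continuously works for gradient flow. Take $f_\theta \equiv \theta$, $y \in \{0, \frac12\}$ and $TM(x,y) = \frac12 - y$. The loss never falls below its final value $\frac18$, so the residual keeps its sign. Hence the initial output must be at least $\frac12$ for $y = 0$ and at most $0$ for $y = \frac12$. But it does not depend on $y$.
    \item The initial value cannot be arbitrary. Use the same algorithm on data whose labels are all equal. The weights trained for the labels $0$ have zero loss for the labels $\frac12$, so no descent leads from them to the required output $0$.
  \end{enumerate}
\end{remark}

\begin{remark}
  The scale of $\amax$ is a matter of normalization. Ours makes $\amax$ exponentially large in $\tau + L$, and some partial derivatives correspondingly small. Substituting $\sqrt{\amax}\, w$ for $w$ turns the threshold into $1$ and the radius of the initial cube into $\amax^{-1/2}$. Errors by positive factors in the updates can be absorbed into the rates, but we make no claim about additive errors.
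\end{remark}

\section{Extended Network: Overview}
\label{sec:overview}

With unknown learning rates we cannot place a weight at a prescribed value. We can only push it in a prescribed direction, and let other weights wait until it has passed a threshold. All parts of the network are built on this principle. There are three groups of trainable weights, which become active in turn.

The weights $z \in \real^L$ read the data. The derivative of the loss with respect to $z_j$ is a weighted sum of residuals, whose sign is determined by the $j$-th bit of the data. Once $z_j$ has moved far enough, it opens a gate for $z_{j+1}$.

Two registers $u^+, u^-$ and a scalar $p$, the \emph{shuttle}, run the machine. The registers hold consecutive configurations, each with a step counter. When the shuttle is far to the right, $u^+$ is overwritten by the successor of $u^-$, and when it is far to the left, the roles are exchanged. In between, the energy interpolates the negatives of the two counters. The direction that continues the computation is therefore always downhill, although the shuttle goes back and forth. A register that is being read lies on a flat part of its readout function and receives no gradient from the reader. This takes the place of stop gradient operations.

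The last weight $s$ starts to move when the machine has halted. It removes the auxiliary output and connects the primary network. Until then, we keep one residual very large, so that its reduction outweighs any increase of the loss caused by the switch.

\section{Simulating Turing Machines with Arbitrary Learning Rates}
\label{sec:TM}

\subsection{Turing Machines}
\label{sec:machines}

Let $\xi \in \{0,1\}^L$ be the input, consisting of the digits of $x_1, \dots, x_n$ followed by those of $y_1, \dots, y_n$. The machine leaves the digits of $\theta$ in fixed cells of a work tape. We add one idle step at the start. Using a parity bit in the state, we also add at most one idle step at the end, so that a unique halting state is reached after an odd number $K \le T+2$ of steps.

We encode the state, each head position and each work tape cell by an indicator vector. One step changes at most $4d+4$ of these bits. A halting run does not repeat a configuration, so $K \le 2^J$ for some $2 \le J = \mathcal{O}(\tau+L)$ that is independent of the data.

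Next we attach a counter that changes few bits per step. It has digits $\kappa_0, \dots, \kappa_J$, initially zero, and a token with position indicators $\iota_0, \dots, \iota_J$, initially at position $0$. In each step the digit under the token is flipped. If it was $1$, the token moves up by one position, and otherwise it returns to position $0$. In both cases at most three bits change, and the linear function
\[
  \Psi = \sum_{j=0}^J (2^{j+1}-1) \kappa_j + \sum_{j=0}^J (2^{j+1}-2) \iota_j
\]
increases by exactly one. The token never reaches position $J$, because there $\Psi \ge 2^{J+1}-2 > K$.

Let $c_0, \dots, c_K \in \{0,1\}^N$, with $N = \mathcal{O}(\tau+L)$, be the configurations including the counter. We use only the following facts.
\begin{itemize}
  \item $c_0$ and $c_1$ do not depend on $\xi$.
  \item $c_{i-1}$ and $c_{i+1}$ differ in at least one and at most $D := 8d+14$ bits.
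  \item There are linear maps $\Psi$, $H$ and $\Theta$ with $\Psi(c_i) = i$, $H(c_i) = 0$ for $i<K$, $H(c_K) = 1$ and $\Theta(c_K) = TM(x,y)$. The map $H$ is the coordinate of the halting state.
  \item There is a network $S$ with values in $[0,1]^N$ such that $S(c_i, \xi) = c_{i+1}$ for $i<K$. It has constant depth, $\mathcal{O}(N)$ units and a locally Lipschitz derivative, see Section \ref{sec:layers}.
\end{itemize}

\subsection{Technical Preliminaries}

Write $t_+ = \max\{t,0\}$ and define
\[
  \chi(t) := 2 t_+^2 - 4 \left(t - \tfrac12\right)_+^2 + 2 (t-1)_+^2, \qquad
  \chi_l^h(t) := \chi\left( \frac{t-l}{h-l} \right) \quad (l<h).
\]
The step function $\chi_l^h$ is $0$ for $t \le l$ and $1$ for $t \ge h$. Its derivative is Lipschitz continuous and given by
\begin{equation}
  (\chi_l^h)'(t) = \frac{4 \left( \min\{t-l, \, h-t\} \right)_+}{(h-l)^2}.
  \label{eq:slope}
\end{equation}
All numerical bounds on slopes below follow from this formula. We abbreviate $\lambda := \chi_{-1}^1$, apply it componentwise to vectors, and note that $\lambda(-t) = 1 - \lambda(t)$.

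The negative partial derivative of the loss is called the \emph{force} on a weight, and the corresponding component of $v_k$ its \emph{velocity}. The next lemma is all that we need to know about the optimizer. It also holds with all signs reversed.

\begin{lemma}
  \label{lemma:motion}
  Fix one coordinate in \eqref{eq:gd} and omit its index. Suppose that its force is at least $\gamma \ge 0$ in the steps $k_0 \le k < k_1$, and that these steps contain $r$ disjoint rounds.
  \begin{enumerate}
    \item If $v_k \ge 0$ for some $k_0 - 1 \le k < k_1$, then $v_{k'} \ge 0$ for $k \le k' < k_1$.
    \item $w_{k_1} - w_{k_0} \ge \gamma \amax (r-1)_+ - \amax (-v_{k_0-1})_+$.
  \end{enumerate}
\end{lemma}

\begin{proof}
The first claim is immediate from the recursion. The recursion also gives
\[
  v_k \ge \beta^{k-k_0+1} v_{k_0-1} + (1 - \beta^{k-k_0+1}) \gamma .
\]
Multiply by $\alpha_k$ and sum, using $\sum_k \alpha_k \ge r \amax$ and $\sum_k \alpha_k \beta^{k-k_0+1} \le \amax$.
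\end{proof}

\subsection{Tracing Turing Machines: Two Registers and a Shuttle}

\paragraph{The Loss Function}

For $u \in \real^N$ and $c \in [0,1]^N$ let
\[
  Z(u,c) := \sum_{j=1}^N c_j (2-u_j)_+^2 + (1-c_j)(2+u_j)_+^2 .
\]
For Boolean $c$ we call $2c_j - 1$ the direction \emph{towards} $c$, and $\delta_j := (2 - (2c_j-1) u_j)_+$ the \emph{deficit} of coordinate $j$. Then $Z(u,c) = \sum_j \delta_j^2$. We say that $u$ \emph{stores} $c$ if $Z(u,c) \le \frac34$. In this case all deficits are less than one, so that
\begin{equation}
  \text{the readout $\lambda(\cdot)$ equals $c$ in a neighborhood of $u$.}
  \label{eq:flat}
\end{equation}

Put $Z_* := 36D+1$, $\Lambda_1 := 8(2Z_*^2+1)$ and $\Lambda_2 := Z_*^2 + \Lambda_1 + 3$. The shuttle interacts with a register through
\begin{multline*}
  U(p,Z) := \chi_{-4}^4(Z) + \chi_2^3(p) (Z-2)_+^2
  + \Lambda_1 \big(1 - \chi_0^4(p)\big) \chi_1^2(Z) \\
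  - \big(1 - \chi_0^6(p)\big) \big(1 - \chi_{1/4}^{1/2}(Z)\big).
\end{multline*}
The second term writes to the register when $p$ is large, and the first completes a write that is almost finished. The third draws the shuttle outwards while the register is wrong, and the fourth draws it back when the register is right. For $0 \le Z \le Z_*$, formula \eqref{eq:slope} gives:
\begin{itemize}
  \item[(U1)] $\partial_Z U \ge 0$. It vanishes if $Z \ge 4$ and $p \le 2$. It is at least $\frac{1}{16}$ if $Z \le 3$ or $p \ge 3$.
  \item[(U2)] $\partial_p U \le 0$ if $Z \ge \frac12$. It is at most $-1$ if $Z \ge 2$ and $\frac12 \le p \le \frac72$.
  \item[(U3)] $\partial_p U \ge 0$ if $Z \le 1$ or $p \ge 4$. It is at least $\frac{1}{18}$ if $Z \le \frac14$ and $\frac12 \le p \le 5$.
  \item[(U4)] $-1 \le U \le \Lambda_2 - 2$.
\end{itemize}
For (U2), note that the $p$-derivative of the second term is at most $2Z_*^2$ and vanishes unless $Z>2$ and $2<p<3$. That of the third term is at most $-\Lambda_1/8$ for $Z \ge 2$ and $\frac12 \le p \le \frac72$.

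The energy of the machine is
\begin{equation}
  E(u^+,u^-,p,s;\xi) := \lambda(p) V^+ + (1-\lambda(p)) V^- ,
  \label{eq:energy}
\end{equation}
where, with the readouts $c^\pm := \lambda(u^\pm)$,
\begin{align*}
  V^+ & := \big(1 - H(c^-)\big) \, U\big(p, Z(u^+, S(c^-,\xi))\big) - H(c^-) \chi_{-2}^4(s) - \Lambda_2 \Psi(c^-), \\
  V^- & := U\big(-p, Z(u^-, S(c^+,\xi))\big) - \Lambda_2 \Psi(c^+).
\end{align*}
Observe that $\partial_s E \le 0$ everywhere. Let $G_0$ bound $|\partial_p U|$ and $|\partial_Z U|$ on $\real \times [0,Z_*]$, and let $G$ be an integer with $G \ge 2\Lambda_2 + 12 G_0$. These constants depend only on $d$. The same is true for all constants implied in the numbers of rounds below.

\paragraph{Gradient Descent}

Inside the extended network, the gradient of $E$ appears with a varying factor. We therefore let $(u^+,u^-,p)$ follow \eqref{eq:gd} with the forces
\begin{equation}
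  - \rho_k \nabla_{u^+,u^-,p} E(u_k^+, u_k^-, p_k, s_k; \xi), \qquad 0 \le \rho_k \le \rmax, \qquad \amax = \frac{1}{8 G \rmax},
  \label{eq:machine-gd}
\end{equation}
where $\rmax>0$ is fixed and the numbers $s_k$ are arbitrary. Initially, we require
\begin{equation}
  Z(u_0^+, c_0) = Z(u_0^-, c_1) = 0, \qquad \|u_0^\pm\|_\infty \le 4, \qquad |p_0| \le 1 .
  \label{eq:machine-init}
\end{equation}
We divide the iterates into \emph{phases}. Phase $1$ begins at $k=0$. Phase $i<K$ ends, and phase $i+1$ begins, as soon as $c_{i+1}$ is stored in $u^+$ for odd $i$, or in $u^-$ for even $i$. Phase $K$ does not end.

\paragraph{Convergence}

\begin{proposition}
  \label{prop:trace}
  Every finite or infinite iteration \eqref{eq:machine-gd}, \eqref{eq:machine-init} has the following properties.
  \begin{enumerate}
    \item $\|u_k^\pm\|_\infty \le 4$ and $|p_k| \le 5$ for all $k$.
    \item Before phase $K$ we have $\partial_s E = 0$. Throughout phase $K$, the register $u^-$ stores $c_K$.
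    \item There is a constant $C_1 = C_1(d)$ with the following property. After any block of steps that contains $C_1 K$ disjoint rounds and in which $\rho_k \ge \rmax/8$, all iterates belong to phase $K$ and satisfy $p_k \ge -\frac12$.
    \item Let $\beta = 0$. For each step and each coordinate of $(u^+,u^-,p)$, the product of its increment with the corresponding partial derivative of $E$ is non-positive on the entire segment between the two iterates, for every value of $s$.
  \end{enumerate}
\end{proposition}

\begin{proof}
Call a register \emph{settled} at $c$ if it stores $c$ and the most recent velocity of each coordinate is zero or points towards $c$. We show that every odd phase $i$ begins with $u^-$ settled at $c_i$ and $u^+$ settled at $c_{i-1}$, and every even phase with the registers exchanged. This is true for $i=1$.

We treat an odd phase $i$. Deficits of $u^-$ refer to $c_i$, and $Z^- := Z(u^-,c_i)$. If $i<K$, deficits of $u^+$ refer to $c_{i+1}$, and $Z^+ := Z(u^+,c_{i+1})$. \emph{Forward} means zero or towards these targets. The \emph{transit} consists of the iterates of the phase before the first one with $p>2$, and the \emph{write} consists of the others. For $i = K$, the whole phase counts as transit.

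\emph{Step 1: Invariants.} We prove the following statements by induction over the iterates.
\begin{itemize}
  \item[(I1)] The bounds in claim 1 hold, and all velocities so far are at most $G\rmax$ in absolute value.
  \item[(I2)] $u^-$ is settled at $c_i$. In transit, $u^+$ is settled at $c_{i-1}$. During the write, $p > \frac32$.
  \item[(I3)] If $i<K$, then $Z^+ \le Z_*$, and each coordinate of $u^+$ has forward velocity or a deficit greater than $3$.
\end{itemize}
At the start of the phase, (I3) holds for the following reason. The coordinates in which $c_{i-1}$ and $c_{i+1}$ agree have forward velocity and contribute at most $\frac34$ to $Z^+$. The at most $D$ others have deficits in $(3,6]$.

Suppose that the invariants hold so far. In transit, both readouts are locally constant by \eqref{eq:flat}. Since $\Psi(c_i) - \Psi(c_{i-1}) = 1$, property (U4) yields $-2\Lambda_2 \le V^+ - V^- \le -1$. If $i<K$, then $Z^+ > 9$, because $c_{i-1} \ne c_{i+1}$. We have
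\begin{multline}
  -\partial_p E = \lambda'(p) (V^- - V^+) - \lambda(p) (\partial_p U)(p,Z^+) \\
  + (1-\lambda(p)) (\partial_p U)(-p,Z^-),
  \label{eq:p-force}
\end{multline}
where the middle term is absent for $i=K$. All three terms are non-negative, by (U2) and (U3). The force on $u^+$ is zero, by (U1) for $i<K$ and by $H(c_K) = 1$ for $i=K$. The force on $u_j^-$ is forward and has size $2 \rho_k (1-\lambda(p)) (\partial_Z U)(-p,Z^-) \delta_j$.

During the write, $E$ coincides locally with $U(p,Z^+) - \Lambda_2 i$, and $Z^+ > \frac34$. So the force on $p$ is non-negative by (U2), and the force on $u^-$ is zero. The force on $u_j^+$ is forward and has size $2 \rho_k (\partial_Z U)(p,Z^+) \delta_j$.

In both cases, as $\delta_j \le 6$,
\begin{equation}
  |\partial_p E| \le G, \qquad |\partial_{u_j^\pm} E| \le G \delta_j / 6 \le G .
  \label{eq:force-bound}
\end{equation}
This preserves the bound on the velocities. It follows that each step changes a coordinate by at most $\frac18$. By Lemma \ref{lemma:motion}, a coordinate also loses at most $\frac18$ over any period in which its force is non-negative, and likewise with reversed signs. The force on a register coordinate does not point away from the origin when its absolute value is at least $2$. By (U3), the same holds for $p$ when $|p| \ge 4$. A coordinate that enters one of these regions therefore passes its boundary by at most $\frac14$. A coordinate that starts there has zero initial velocity and does not move outwards before it has left the region. This proves (I1).

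The directions of the forces and Lemma \ref{lemma:motion} give (I2); in particular $p > 2 - \frac18$ during the write. For (I3), recall that the force on $u^+$ is forward throughout the phase. Hence the coordinates in which $c_{i-1}$ and $c_{i+1}$ agree keep their forward velocity, and their deficits do not grow. This gives $Z^+ \le \frac34 + 36D$. If another coordinate does not have forward velocity, then by Lemma \ref{lemma:motion} it has not had one during the phase, so its deficit still exceeds $3$. The induction is complete.

When the phase ends, no deficit of $u^+$ exceeds $3$, so $u^+$ is settled at $c_{i+1}$ by (I3). This is the initial condition for the next phase. Even phases are the mirror image under $u^+ \leftrightarrow u^-$, $p \to -p$. The terms with $H$ do not affect them, because $H(c^-) = 0$ locally in transit and $\lambda(p) = 0$ locally during the write. Claims 1 and 2 follow.

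\emph{Step 2: Progress.} Suppose that $\rho_k \ge \rmax/8$ from some iterate of an odd phase on. We first observe that deficits shrink quickly. Consider a period in which every coordinate of one register has a forward force of size at least $\rho_k \delta_j / 16$. Let $\delta_j^*$ be the deficits at its start, and let $0 < \vartheta \le \frac12$. Then
\begin{equation}
  \begin{gathered}
  \text{after $\mathcal{O}(1/\vartheta)$ rounds of this period, $\delta_j \le \vartheta \delta_j^*$ holds} \\
  \text{for all $j$ and for the rest of the phase.}
  \end{gathered}
  \label{eq:shrink}
\end{equation}
Indeed, while $\delta_j > \vartheta \delta_j^* > 0$, the force is at least $\rmax \vartheta \delta_j^* / 128$. The loss term in Lemma \ref{lemma:motion} is at most $\delta_j^*$: it is zero for a forward velocity, and otherwise it is at most $\frac18$ while $\delta_j^* > 3$. So in $r$ rounds the coordinate advances by at least $\delta_j^* \big( \vartheta (r-1)/(1024 G) - 1 \big)$, which shows that it reaches the threshold in $\mathcal{O}(1/\vartheta)$ rounds. By then its velocity is forward, and it remains so. A zero deficit remains zero by (I2) and (I3). This proves \eqref{eq:shrink}.

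The phase now proceeds in three stages, unless it ends earlier.

(a) As long as $p < -\frac14$, we are in transit and $1 - \lambda(p) \ge \frac12$. By (U1), we can apply \eqref{eq:shrink} to $u^-$ with $\vartheta = \frac12$, and obtain $Z^- \le \frac14$. Then \eqref{eq:p-force} is at least $\frac{1}{36}$ for $-5 \le p \le -\frac12$ by (U3), and its first term is at least $\frac12$ for $|p| \le \frac12$. Thus $p \ge -\frac14$ occurs within $\mathcal{O}(1)$ rounds, and $p \ge -\frac12$ holds for the rest of the phase. For $i = K$ this is all we need.

(b) Let $i<K$. While $Z^+ \ge 2$ and $-\frac12 \le p \le \frac72$, we have $-\partial_p E \ge \frac12$, by the first term of \eqref{eq:p-force} and (U2). So within $\mathcal{O}(1)$ rounds, either $p \ge \frac72$ or $Z^+ < 2$ occurs. In the first case, $p \ge 3$ persists. In the second case, all velocities of $u^+$ are forward by (I3), so $Z^+ < 2$ persists.

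(c) In either case the write has begun, and $\partial_Z U \ge \frac{1}{16}$ by (U1). We apply \eqref{eq:shrink} to $u^+$ with $\vartheta = (4Z_*)^{-1/2}$. The phase ends within $\mathcal{O}(1)$ rounds.

The same holds for even phases, and summation over the phases proves claim 3.

\emph{Step 3: Descent.} Let $\beta = 0$. In a transit step, $u^+$ is fixed, $u^-$ moves forward and $p$ does not decrease. Both registers store their configurations along the whole segment. The signs found in Step 1 for $\partial_p E$ and $\partial_{u^-} E$ required no restriction on $p$ or $s$, so they hold along the segment.

In a write step, $u^-$ is fixed, $u^+$ moves forward and $p$ does not decrease. By \eqref{eq:force-bound}, each deficit loses at most the fraction $\frac{1}{48}$ of its value. Hence $Z^+ \ge \frac34 (\frac{47}{48})^2 > \frac12$ along the segment, and (U1), (U2) give the required signs. This proves claim 4.
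\end{proof}

\section{Application to Supervised Learning}
\label{sec:supervised}

We now connect the energy $E$ to the data and to the primary network, and prove Proposition \ref{prop:main}.

\subsection{Construction of the Extended Network}

The trainable weights are
\[
  w = \big(z, \; u^+ - 3(2c_0 - \one), \; u^- - 3(2c_1 - \one), \; p, \; s\big) \in \real^{L + 2N + 2},
\]
where $\one$ denotes a vector of ones. The shifts are independent of the data, and $\|w_0\|_\infty \le 1$ implies \eqref{eq:machine-init}.

We index the $nm$ label entries by pairs $\mu = (i,h)$ of a sample and a component. The first pair $\circ := (1,1)$ and the last pair $\star := (n,m)$ have special roles. They are different because $nm \ge 2$.

\paragraph{Readouts}
The linear function $\nu(X) := \sum_{h=1}^M 2^{-b(h-1)} X_h$ concatenates the digits of an input. Thus $\nu(x_1) < \dots < \nu(x_n)$ are multiples of $2^{-Mb}$ in $[0,1)$. These numbers and the labels $y_\mu$ are linear functions of $\xi$. Let $\hat{\nu}_i$ and $\hat{y}_\mu$ be the same linear functions evaluated at $\lambda(z)$, and put $\hat{\nu}_0 := -1$. For multiples of $2^{-Mb}$, the expression $[t<t'] := \chi(2^{Mb}(t'-t))$ is the indicator of $t<t'$. With the unit vectors $e_h \in \real^m$, set
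\[
  I_{(i,h)}(X) := \big(1 - [\nu(X) < \hat{\nu}_i]\big) \big(1 - [\hat{\nu}_i < \nu(X)]\big) \, e_h .
\]
Once the inputs have been read, $I_\mu$ selects the entry $\mu$.

\paragraph{Gates}
For $0 \le j \le L$ and $l \in \{3,4,5\}$ let
\[
  g_j^l(z) := 1 - \chi \Big( \sum_{i \le j} \big(1 - \chi_l^{l+1}(|z_i|)\big) \Big).
\]
This gate is zero if $|z_i| \le l$ for some $i \le j$, and one if $|z_i| \ge l+1$ for all $i \le j$. It is non-decreasing in each $|z_i|$. Its derivative in $z_i$ has absolute value at most $4$ and vanishes unless $l < |z_i| < l+1$. We use
\[
  g_x := g_{nMb}^3, \qquad g_j := g_j^4, \qquad g_{TM} := g_L^5 .
\]

\paragraph{Queries}
For each bit $j$ we define $q_j(X) \in \real^m$, using only the readouts of $z_1, \dots, z_{j-1}$. Let bit $j$ be the $l$-th digit of a number $\nu(x_i)$ or $y_\mu$, and let $\pi$ be the value of the preceding $l-1$ digits of that number, taken from $\lambda(z)$. For a digit of $\nu(x_i)$, put
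\[
  q_j(X) := \big( 3n \, [\hat{\nu}_{i-1} < \nu(X)] \, [\nu(X) < \pi + 2^{-l}] - 1 \big) \, e_1 .
\]
For a digit of $y_\mu$, put $t := \pi + 2^{-l} - 2^{-b-1} \in (0,1)$ and
\[
  q_j := \begin{cases}
    I_\mu - \frac{2-t}{A} I_\star, & \mu \ne \star, \\
    (2 - \hat{y}_\circ) I_\star - (A+2-t) I_\circ, & \mu = \star,
  \end{cases}
  \qquad A := 10^4 \, 2^b nm .
\]

\paragraph{Output}
The queries and the energy enter through the small term
\begin{multline}
  P := \Big( - \epsilon_1 \sum_{j=1}^L \chi_1^7(|z_j|) + \epsilon_3 \, g_{TM} \, E(u^+,u^-,p,s;\lambda(z)) \Big) \one \\
  + \epsilon_2 \sum_{j=1}^L g_{j-1} \, \chi_{-3}^3(z_j) \, q_j(X).
  \label{eq:P}
\end{multline}
The primary network receives the weights $\theta := \Theta(\lambda(u^-))$. With $\Delta := f_\theta(X)_1 - \hat{y}_\circ$, define
\[
  \tilde{f} := f_\theta(X) + \big(2\chi(2^b \Delta + 1) - 1\big) \Big( \sqrt{\Delta^2 + 2A(7-s)_+} - |\Delta| \Big) I_\circ(X).
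\]
With the switches $\omega := \chi_3^4(s)$ and $a := 1 - \chi_2^6(s)$, the extended network is
\begin{equation}
  F(X,w) := (1-\omega) (2 \cdot \one + P) + \omega \tilde{f} + A a \big( (1-g_x) \one + g_x I_\star(X) \big).
  \label{eq:F}
\end{equation}

\paragraph{Constants}
Let the integer $\Gamma \ge 1$ bound the entries of all $q_j$, and also $|E|$, whenever $\|u^\pm\|_\infty \le 4$. All readouts lie in $[0,1]$, so we can take $\Gamma = 2^{\mathcal{O}(\tau+L)}$, independently of the data. Set
\[
  \eta := \frac{2^{-b-3}}{A+4}, \quad
  \epsilon_1 := \frac{\eta}{3L}, \quad
  \epsilon_2 := \frac{\epsilon_1}{144 L \Gamma}, \quad
  \rmax := \frac{2^{-b} \epsilon_2}{36}, \quad
  \epsilon_3 := \frac{\rmax}{2A},
\]
and $\amax := 1/(8G\rmax)$. Then $\|P\|_\infty \le \eta$ and $\|\partial_s P\|_\infty \le 1$ for $\|u^\pm\|_\infty \le 4$.

\paragraph{Residuals}
Fix a data set and put $\sigma_j := 2\xi_j - 1$. We will see that training stays in the union $\Omega$ of the two convex sets
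\begin{align*}
  \Omega_0 & := \{ \|u^\pm\|_\infty \le 4, \ \sigma_j z_j \ge -1 \text{ for all } j, \ s \le 2 \}, \\
  \Omega_1 & := \{ \|u^\pm\|_\infty \le 4, \ \sigma_j z_j \ge 5 \text{ for all } j, \ u^- \text{ stores } c_K \}.
\end{align*}
On $\Omega$, the readout $\lambda(z_j)$ is locally equal to $\xi_j$ if $|z_j| > 1$. If $|z_j| \le 1$, every term of $F$ that uses this readout has a gate or the switch $\omega$ as a factor, and that factor vanishes locally. Therefore we may replace $\lambda(z)$ by the constant $\xi$ in all values and derivatives on $\Omega$. Likewise, $\theta$ is locally equal to $TM(x,y)$ on $\Omega_1$, and $\omega$ vanishes locally on $\Omega_0$. So $f_\theta$ is never differentiated.

Let $r_\mu := F(x_i,w)_h - y_\mu$ for $\mu = (i,h)$, let $R := \sum_\mu r_\mu$, and write $\langle r, q \rangle := \sum_{i,h} r_{(i,h)} q(x_i)_h$. On $\Omega_0$ we have $\omega = 0$ and $a=1$, and hence
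\begin{equation}
  r_\mu \ge 2 - y_\mu - \eta \ge 1 \quad \text{for all } \mu.
  \label{eq:positive}
\end{equation}
At points of $\Omega$ with $g_x = 1$ and $s \le 4$, we can write
\begin{equation}
  r_\star = r_\star^0 + Aa, \qquad r_\circ = r_\circ^0 + r^1, \qquad r_\mu = r_\mu^0 \quad (\mu \ne \circ, \star),
  \label{eq:split}
\end{equation}
where $r^0$ is the residual of $(1-\omega)(2 \cdot \one + P) + \omega f_\theta$, and $r^1$ is $\omega$ times the correction term in $\tilde{f}$. The latter vanishes for $s \le 3$. Using $0 \le \omega' \le 2$, we obtain
\begin{equation}
  |r_\mu^0| \le 3, \quad |\partial_s r_\mu^0| \le 7, \quad |r^1| \le 4\sqrt{A}, \quad |\partial_s r^1| \le 9 \sqrt{A}.
  \label{eq:split-bounds}
\end{equation}
Since $\frac12 \le a \le 1$ for $s \le 4$, it follows that at these points
\begin{equation}
  A/4 \le R \le 2A .
  \label{eq:R}
\end{equation}

\subsection{Reading the Data}

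\begin{lemma}
  \label{lemma:read}
  On $\Omega$ we have $-\sigma_j \partial_{z_j} \ell \ge 0$ for all $j$. If in addition $s \le 3$, $\sigma_j z_j \le 6$ and $\sigma_i z_i \ge 5$ for all $i<j$, then $-\sigma_j \partial_{z_j} \ell \ge \rmax$.
\end{lemma}

\begin{proof}
We start with $\Omega_0$ and show that the queries have the correct sign:
\begin{equation}
  -\sigma_j \langle r, q_j \rangle \ge 2^{-b-2} \qquad \text{if } g_{j-1} > 0 \text{ and } |z_j| < 3.
  \label{eq:query}
\end{equation}
Let bit $j$ be a digit of $\nu(x_i)$. Then $g_x = 0$, so all residuals lie in $[A,2A]$. The digit is $0$ if and only if $\nu(x_i) < \pi + 2^{-l}$. Since $x_i$ is the smallest input with $\nu(X) > \hat{\nu}_{i-1}$, this happens if and only if some sample passes both comparisons in $q_j$. In that case $\langle r, q_j \rangle \ge 3nA - 2nA$. Otherwise $\langle r, q_j \rangle \le -nA$.

Let bit $j$ be a digit of $y_\mu$. Then $g_{j-1}>0$ implies $g_x = 1$. Up to errors of at most $\eta$, the residuals are $A + 2 - y_\star$ at $\star$ and $2 - y_{\mu'}$ at every other pair $\mu'$. Hence
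\begin{align*}
  |\langle r, q_j \rangle - (t - y_\mu)| & \le 4/A + 2\eta \le 2^{-b-2} & & \text{if } \mu \ne \star, \\
  |\langle r, q_j \rangle - (2 - y_\circ)(t - y_\star)| & \le (A+4) \eta \le 2^{-b-2} & & \text{if } \mu = \star .
\end{align*}
The digit is $1$ if and only if $y_\mu > t$, and $|y_\mu - t| \ge 2^{-b-1}$. This proves \eqref{eq:query}.

By \eqref{eq:P} and \eqref{eq:F}, the number $-\sigma_j \partial_{z_j} \ell$ is the sum of four contributions. We estimate them with \eqref{eq:positive}, noting that $|z_j| = \sigma_j z_j$ whenever $|z_j|>1$.
\begin{enumerate}
  \item The gate $g_x$ contributes $A \sigma_j (\partial_{z_j} g_x) \langle r, \one - I_\star \rangle \ge 0$.
  \item The first sum in $P$ contributes $\epsilon_1 R \, (\chi_1^7)'(\sigma_j z_j) \ge 0$. This is at least $\epsilon_1 R/9$ for $2 \le \sigma_j z_j \le 6$.
  \item The gates in $P$ contribute only for $4 < \sigma_j z_j < 6$. Their contribution has absolute value at most $4(\epsilon_2 L + \epsilon_3) \Gamma R \le \epsilon_1 R/18$.
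  \item Query $j$ contributes $-\sigma_j \epsilon_2 g_{j-1} (\chi_{-3}^3)'(z_j) \langle r, q_j \rangle$, which is non-negative by \eqref{eq:query}. If $g_{j-1} = 1$ and $|z_j| \le 2$, it is at least $\epsilon_2 2^{-b-2}/9 = \rmax$.
\end{enumerate}
As $\epsilon_1 R / 18 \ge \rmax$, both claims hold on $\Omega_0$. On $\Omega_1$, only the second contribution and the part of the third that comes from $g_{TM}$ remain, each multiplied by $1-\omega$. Both are multiples of $R$. For $s \le 4$ the same estimates apply by \eqref{eq:R}, and for $s \ge 4$ both contributions vanish.
\end{proof}

Unlike the registers, the weights $z_j$ may take very long steps. This is harmless, because they never have to return.

\subsection{Switching to the Primary Network}

\begin{lemma}
  \label{lemma:switch}
  On $\Omega$, the number $\rho := \epsilon_3 g_{TM} (1-\omega) R$ satisfies $0 \le \rho \le \rmax$, and $\rho \ge \rmax/8$ if $g_{TM} = 1$ and $s \le 3$. Moreover:
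  \begin{enumerate}
    \item $\nabla_{u^+,u^-,p} \, \ell = \rho \, \nabla_{u^+,u^-,p} \, E$.
    \item $\partial_s \ell = \rho \, \partial_s E$ for $s \le 2$, and $\partial_s \ell \le \rho \, \partial_s E \le 0$ for $s \le 3$.
    \item $\partial_s \ell \le -A/2$ for $3 \le s < 7$.
    \item $F(\cdot,w) = f_{TM(x,y)}$ and $\nabla \ell = 0$ for $s \ge 7$.
  \end{enumerate}
\end{lemma}

\begin{proof}
If $g_{TM}(1-\omega) > 0$, then $g_x = 1$ and $s<4$. So the bounds on $\rho$ follow from \eqref{eq:R}. Claim 1 is the chain rule. For $s \le 3$, the only dependence on $s$ outside $E$ is through $a$. It contributes nothing for $s \le 2$, and it contributes $A a' r_\star \le 0$ for $2 < s \le 3$. This is claim 2.

For $3 \le s \le 4$ we have $a \ge \frac12$ and $a' \le -\frac14$. By \eqref{eq:split} and \eqref{eq:split-bounds},
\begin{align*}
  \partial_s \ell & \le -\left(\tfrac{A}{2} - 3\right) \left(\tfrac{A}{4} - 7\right) + (3 + 4\sqrt{A})(7 + 9\sqrt{A}) + 21nm \\
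  & \le - \tfrac19 A^2 + 51 A \le -A .
\end{align*}

For $s \ge 4$ we have $\omega = 1$. At the input $x_1$, the number $\Delta$ is a multiple of $2^{-b}$. So $2\chi(2^b\Delta+1) - 1$ equals $1$ for $\Delta \ge 0$ and $-1$ for $\Delta<0$, and therefore $r_\circ^2 = \Delta^2 + 2A(7-s)_+$. It follows that
\begin{equation}
  \ell = \text{const} + \tfrac12 (Aa + r_\star^0)^2 + A(7-s)_+ ,
  \label{eq:final-loss}
\end{equation}
where $r_\star^0 \in [-1,1]$ is now a constant. Since $a \ge 0$ and $-\frac12 \le a' \le 0$, the derivative is at most $A/2 - A$ for $s<7$. This proves claim 3. For $s \ge 7$, both $a$ and the correction term in $\tilde{f}$ vanish for every input, which proves claim 4.
\end{proof}

\subsection{Training the Extended Network}

\begin{proof}[Proof of Proposition \ref{prop:main}, claims 2 and 3]
We first show by induction that any two consecutive iterates lie both in $\Omega_0$ or both in $\Omega_1$. We have $w_0 \in \Omega_0$. Suppose that $w_0, \dots, w_k \in \Omega$. By Lemmas \ref{lemma:read}, \ref{lemma:switch} and \ref{lemma:motion}, the numbers $\sigma_j z_j$ and $s$ do not decrease up to the iterate $k+1$. By Lemma \ref{lemma:switch}, Proposition \ref{prop:trace} applies up to this iterate and bounds the registers.

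If $s_{k+1} = s_0$, then $w_k, w_{k+1} \in \Omega_0$. Otherwise, consider the first step $k' \le k$ with a non-zero force on $s$. There $s_{k'} = s_0 \le 1$, so this force equals $-\rho \, \partial_s E$. Consequently $g_{TM} > 0$, and the machine is in phase $K$ by Proposition \ref{prop:trace}. Both properties persist, so $w_k, w_{k+1} \in \Omega_1$. This completes the induction.

Next we count the rounds during which $s<3$. By Lemmas \ref{lemma:read} and \ref{lemma:motion}, and since $\amax\rmax = 1/(8G)$, each $\sigma_j z_j$ reaches $6$ at most $\mathcal{O}(1)$ rounds after all its predecessors have done so. After $\mathcal{O}(L)$ rounds we thus have $g_{TM} = 1$ and $\rho \ge \rmax/8$. After $C_1 K$ further rounds, the machine is in phase $K$ with $p \ge -\frac12$. The force on $s \in [-1,3]$ is then at least
\[
  \rho \, \lambda(p) \, (\chi_{-2}^4)'(s) \ge \frac{\rmax}{8} \cdot \frac18 \cdot \frac19 .
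\]
So $s \ge 3$ holds after $\mathcal{O}(K+L)$ rounds in total. From then on, the force on $s$ is at least $A/2 \ge \rmax$ until $s \ge 7$, which takes $\mathcal{O}(1)$ rounds. Since $s$ never decreases and $K \le T+2$, claim 2 follows from Lemma \ref{lemma:switch}.

Finally, let $\beta = 0$. By convexity of $\Omega_0$ and $\Omega_1$, the segment from $w_k$ to $w_{k+1}$ lies in $\Omega$. Along it, $\ell$ is continuous, and it is differentiable except where $s=7$. Its derivative is the sum, over all coordinates, of the increment times the partial derivative. The summands for $z$ and $s$ are non-positive by Lemmas \ref{lemma:read} and \ref{lemma:switch}. Those for $u^\pm$ and $p$ are non-positive by claim 4 of Proposition \ref{prop:trace}, because $\rho \ge 0$. At the start of the segment, the derivative equals $-\sum_j \alpha_{k,j} (\partial_j \ell(w_k))^2$, which is negative unless $w_{k+1} = w_k$. This proves claim 3.
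\end{proof}

\subsection{Number of Layers and Units}
\label{sec:layers}

It remains to construct $S$ and to prove claim 1 of Proposition \ref{prop:main}. Each $\chi_l^h$, absolute value and product needs a bounded number of units and layers, and a sum of any length needs one affine layer.

Consider one tape, with head indicators $h_i$ and indicators $t_{i,\zeta}$ for the symbol $\zeta$ in cell $i$. For the input tape, the latter are affine functions of $\xi$. The scanned symbol has the indicators $\sum_i h_i t_{i,\zeta}$. Each line of the transition table is selected by a conjunction of $d+2$ indicators, which is $\chi$ applied to their sum minus $d+1$. Summing over the appropriate lines gives the indicators of the new state, of the written symbol, $\mathrm{wr}_\zeta$, and of the head move, $\mathrm{mv}_o$ with $o \in \{-1,0,1\}$. The new tape, head and counter are
\begin{gather*}
  t_{i,\zeta}' = (1-h_i) t_{i,\zeta} + h_i \, \mathrm{wr}_\zeta, \qquad h_i' = \sum_o \mathrm{mv}_o \, h_{i-o}, \\
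  \kappa_j' = \kappa_j + \iota_j - 2 \kappa_j \iota_j, \qquad \iota_{j+1}' = \iota_j \kappa_j, \qquad \iota_0' = \sum_j \iota_j (1-\kappa_j).
\end{gather*}
A final application of $\chi$ preserves Boolean values and maps all others into $[0,1]$. This defines $S$, with the properties stated in Section \ref{sec:machines}.

Consequently, $E$ has bounded depth and $\mathcal{O}(N+L)$ units. The gates share the values $\chi_l^{l+1}(|z_i|)$. Beyond these and the readouts, each gate, selector and query needs $\mathcal{O}(1)$ units, because a query has at most two non-zero components. The output \eqref{eq:F} needs $\mathcal{O}(m)$ more units. In total there are $\mathcal{O}(\tau+L)$ units in a bounded number of layers. The coefficients are explicit rational numbers with numerators and denominators of size $2^{\mathcal{O}(\tau+L)}$. This completes the proof of Proposition \ref{prop:main}. \qed

\appendix

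\section{Other Optimizers and Speed-up}
\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:optimizers}]
The methods in items 1 and 2 are instances of \eqref{eq:gd} with infinitely many rounds.

For item 3, note that $\|\nabla \ell\|_\infty$ has a finite bound $B$ on $\Omega$. For $s \le 4$ this follows from the formulas for $F$, because the registers are bounded, and for $s \ge 4$ it follows from \eqref{eq:final-loss}. Adam is the iteration \eqref{eq:gd} with
\[
  \alpha_{k,j} = \frac{\alpha}{(1-\beta^{k+1}) (\sqrt{\Sigma_{k,j}} + \epsilon)},
\]
where $\Sigma_{k,j}$ is a weighted average of the squared partial derivatives so far. These rates are at most $(1-\beta)\amax$. Hence the iterates stay in $\Omega$, and the rates are at least $\alpha/(B+\epsilon)$. The same bounds hold for RMSProp. For AdaGrad, $\Sigma_{k,j}$ is the sum of the squares, and the rates are at least $\alpha/(B\sqrt{k+1} + \epsilon)$. In all cases there are infinitely many rounds.

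For the remaining methods, consider the open set
\[
  O := \{s<3\} \cup \{ s<7, \ \sigma_j z_j > 1 \text{ for all } j, \ (2c_{K,j}-1) u_j^- > 1 \text{ for all } j \}.
\]
On $O$, the loss of each sample has a locally Lipschitz gradient. The weights $z_j$ are bounded along all iterations \eqref{eq:gd} with $\beta=0$, because their forces are bounded and vanish for $|z_j| \ge 7$. So all such iterates with $s \le 6.75$ lie in one compact set $\mathcal{K} \subset O$, independently of the rates.

Gradient descent with rate $\amax/i$, $i \in \mathbb{N}$, is Euler's method for the gradient flow. As $i \to \infty$, it converges to the maximal solution in $O$, uniformly on compact time intervals. Thus the solution stays in $\mathcal{K}$, and continues to exist, as long as $s \le 6.5$. By Proposition \ref{prop:main}, all these Euler approximations satisfy $s \ge 7$ at a common time $\mathcal{O}(\amax(T+L))$. So the flow reaches $s = 6.5$ by that time. On $O \cap \{s>6\}$ we have $F = \tilde{f}$ with correct readouts. There the loss of the first sample is $\text{const} + A(7-s)_+$, and the losses of the other samples are constant. Only $s$ moves, and it arrives at $7$ after a further time $1/(2A) \le 1/\rmax = 8G\amax$. This proves item 4.

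For stochastic gradient descent, normalize the sample gradients to be unbiased. Take a compact tube in $O$ around the trajectory of the flow up to $s = 6.5$, and stop the iteration if it leaves the tube. The accumulated sampling error is a martingale with $\mathcal{O}(1/\alpha)$ increments of size $\mathcal{O}(\alpha)$, where the constants now depend on the network and the data. By Doob's inequality, its maximum tends to zero in probability as $\alpha \to 0$. By Gronwall's inequality, so does the maximal distance of the iterates from the flow. Hence, with probability tending to one, the iteration enters $O \cap \{s>6\}$. From then on only $s$ changes. It increases by a fixed amount whenever the first sample is drawn, until $s \ge 7$, and this happens almost surely.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:speed}]
We use the linear speed-up construction of Hartmanis and Stearns \cite{HartmanisStearns}. For each integer $B \ge 1$, it gives a machine with $d+1$ work tapes whose cells hold blocks of $B$ original cells. This machine first packs the input onto the additional tape, and then simulates $B$ original steps in an absolutely bounded number of its own steps. It uses space $\mathcal{O}(\tau+L)$ and time $\mathcal{O}(L + T/B)$, with absolute constants. Its output is packed into blocks, but it is still a linear function of the indicator vectors of the cells. So all facts in Section \ref{sec:machines} remain valid. The constant in Proposition \ref{prop:main} depends only on the number of tapes, and hence not on $B$. It remains to choose $B$ large enough.
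\end{proof}

\end{document}
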